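\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\xn}{x_{\rm n}}
\newcommand{\xvu}{x_{\rm vu}}
\newcommand{\xvs}{x_{\rm vs}}
\newcommand{\Pne}{P^{\rm ne}}

\title{\LARGE\bf
On the Gould--Brown Model of Vehicle-to-Vehicle Warnings:\\ Why Does an All-or-Nothing Policy Minimize Accidents?
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vehicle-to-vehicle (V2V) warnings change how people drive, and thus how often there is anything to warn about.
Gould and Brown modeled this feedback as a nonatomic game in which only some cars receive warnings, warnings are never false, and the accident probability is a continuous, strictly increasing function of the mass of reckless drivers.
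They showed that the equilibrium accident probability is minimized by displaying either no warnings or all of them, and that displaying all of them can be suboptimal.
The earlier proofs known to us split the parameter space into five regions and solve the game in each.
We give a short, self-contained proof that needs no such decomposition.
It rests on one observation: if some unwarned V2V drivers are careful at equilibrium, then lowering the warning rate cannot raise the accident probability, and if none are, then raising the rate cannot do so.
This observation also gives essential uniqueness of equilibrium, and existence follows from the intermediate value theorem.
\end{abstract}

\section{Introduction}

A safety technology acts on the road through the people who use it.
A driver who expects to be warned of hazards may take silence as a reason to relax, so a warning system must be judged by the behavior that it induces.

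Effects of this kind are familiar in traffic equilibrium~\cite{wardrop}, where telling some drivers about additional routes can leave those drivers worse off~\cite{braess}.
The choice of what to reveal to strategic agents is the subject of Bayesian persuasion and information design~\cite{kamenica,bergemann}.

Gould and Brown~\cite{gould22} brought this question to vehicle-to-vehicle (V2V) communication, with a model in which the probability of an accident depends on how drivers behave.
Their main theorem says that this probability is minimized at equilibrium by a warning rate of $0$ or $1$, and that the rate $1$ is not always optimal.
Their proof divides the parameter space into five regions, determines the equilibrium in each, and then compares accident probabilities within and across regions.
A journal version~\cite{gould23} adds false warnings; we know it through its description in~\cite{liu}, and we do not treat that extension.
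More recently, Liu, Brown, and Paarporn~\cite{liu} revised the equation that links behavior to accidents and proved endpoint optimality for the revised model.
They also solve five regions, and then establish the order in which the regions occur as the warning rate grows.

In this paper we replace the analysis of regions with one comparison between two arbitrary equilibria (Lemma~\ref{lem:compare}).
Comparing two equilibria at the same warning rate gives the uniqueness claim in the characterization theorem of~\cite{gould22} (Theorem~\ref{thm:eq}).
Comparing an equilibrium with those at rates $0$ and $1$ gives the main theorem (Theorem~\ref{thm:main}).
Both are proved for the full model of~\cite{gould22}, in which warnings are never false and the accident function is continuous and strictly increasing.
The same argument covers the revised model of~\cite{liu}, for any continuous, weakly increasing accident function that is not identically $1$ (Proposition~\ref{prop:revised}).

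The model, its behavioral thresholds, and the results being reproved are due to~\cite{gould22,liu}.
Using the monotone response of players to a scalar aggregate is standard in aggregative games~\cite{cornes,jensen}.
The contradiction in the second half of our lemma also appears in~\cite{gould22}, for two games in the same region that share a known behavior profile.
Our contribution is a dichotomy that needs one fact about one equilibrium and no knowledge of the other.
No result from these papers is assumed.

\section{Model and Performance Metric}

\subsection{Game Setup}
\label{sec:setup}

We recall the model of~\cite{gould22}.
Each member of a unit mass of drivers is either careful or reckless.
A reckless driver pays $r>1$ if an accident occurs, a careful driver pays $1$ if none occurs, and all other costs are zero.
For a driver who assigns probability $\pi$ to an accident, the expected cost of recklessness minus that of care is therefore
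\begin{equation}
    (1+r)\pi-1. \label{eq:gap}
\end{equation}

A fraction $y\in[0,1]$ of drivers have V2V cars.
An accident is detected with probability $q=q(y)\in[0,1]$, and a detected accident is displayed to a V2V driver with probability $\beta\in[0,1]$, the \emph{warning rate}.
There are no false warnings.
If accidents have probability $P$, then a V2V driver is \emph{signaled} with probability
\begin{equation*}
    Q=\beta qP,
\end{equation*}
and is \emph{unsignaled} otherwise.

A behavior profile $x=(\xn,(\xvu,\xvs))$ lists the reckless masses $\xn\in[0,1-y]$ of non-V2V drivers, $\xvu\in[0,y]$ of V2V drivers when unsignaled, and $\xvs\in[0,y]$ of V2V drivers when signaled.
Signaled drivers know that an accident has occurred, so they strictly prefer care.
As in~\cite{gould22}, they are omitted from the average reckless mass $d=\xn+(1-Q)\xvu$, and the accident probability solves
\begin{equation}
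    P=p\big(\xn+(1-Q)\xvu\big), \qquad Q=\beta qP. \label{eq:consistency}
\end{equation}
Here $p:[0,1]\to[0,1]$ is continuous and strictly increasing.\footnote{Continuity is tacit in~\cite{gould22} and explicit in~\cite{liu}. It cannot be dropped: if $y=0$ and $p(0)<\frac{1}{1+r}<p(1)$, but $p$ skips the value $\frac{1}{1+r}$, then no equilibrium exists.}
The right side of the first equation is continuous and weakly decreasing in $P$, with values in $[0,1]$.
Thus each profile determines exactly one $P\in[0,1]$, and $P\ge p(0)$.
The game is denoted $G=(\beta,y,r)$.

\subsection{Signaling Equilibrium}
\label{sec:equilibrium}

A profile is a \emph{signaling equilibrium} if each of the three groups places positive mass only on actions that minimize its expected cost.
Non-V2V drivers have belief $\pi=P$, and signaled drivers have $\pi=1$.
By Bayes' rule, unsignaled drivers have $\pi=(1-\beta q)P/(1-Q)$, so for them \eqref{eq:gap} equals
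\begin{equation*}
    \frac{\big(1+r(1-\beta q)\big)P-1}{1-Q}.
\end{equation*}
Define the threshold
\begin{equation*}
    \theta(\beta)=\frac{1}{1+r(1-\beta q)}\in(0,1],
\end{equation*}
which is weakly increasing in $\beta$.
Reading off the sign of \eqref{eq:gap} for each group, a profile is an equilibrium exactly when $\xvs=0$ and
\begin{align}
    \xn&=\begin{cases}
        1-y & \text{if } P<\theta(0),\\
        0 & \text{if } P>\theta(0),
    \end{cases} \label{eq:ruleN}\\
    \xvu&=\begin{cases}
        y & \text{if } P<\theta(\beta),\\
        0 & \text{if } P>\theta(\beta).
    \end{cases} \label{eq:ruleV}
\end{align}
A group whose threshold equals $P$ is unconstrained.

Dividing by $1-Q$ loses nothing.
If $Q=1$, then $P=p(\xn)=1$, and so $\xn>0$ because $p(0)<1$.
This violates the non-V2V condition \eqref{eq:ruleN}.

\subsection{Research Objectives}

We first want to know that every game has an equilibrium and that it is \emph{essentially unique}, meaning that all equilibria of the game share the same $d$ and the same $P$.
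With $y$ and $r$ fixed, we can then write $\Pne(\beta)$ for the equilibrium accident probability.
The design problem is to minimize $\Pne(\beta)$ over $\beta\in[0,1]$.

\section{Our Contributions}

\subsection{Equilibrium Characterization}

\begin{theorem}[Gould and Brown~\cite{gould22}]
\label{thm:eq}
Every game $G=(\beta,y,r)$ of Section~\ref{sec:setup} has a signaling equilibrium, and it is essentially unique.
It can be taken in one of the forms
\begin{itemize}
    \item $(0,(0,0))$,
    \item $(0,(\xvu,0))$ with $\xvu\in[0,y]$,
    \item $(\xn,(y,0))$ with $\xn\in[0,1-y]$.
\end{itemize}
If $\beta q>0$, then every equilibrium has one of these forms.
\end{theorem}

When $\beta q=0$, the two unwarned groups have the same belief, and other equilibria may divide the same reckless mass between them differently.
The proof is in Section~\ref{sec:proof}.
Its uniqueness part is a special case of Lemma~\ref{lem:compare} below, which depends only on \eqref{eq:consistency}--\eqref{eq:ruleV}.

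\subsection{Information Design for Minimizing Accident Probability}

\begin{theorem}[Gould and Brown~\cite{gould22}]
\label{thm:main}
For every game of Section~\ref{sec:setup}, at least one of $\beta=0$ and $\beta=1$ minimizes $\Pne$ over $[0,1]$.
Moreover, there are games in which $\beta=1$ is not a minimizer.
\end{theorem}

A higher warning rate has two effects.
It makes silence more reassuring, which tempts careful V2V drivers into recklessness, and it makes reckless V2V drivers receive more warnings.
The first effect needs careful drivers to act on.
We therefore ask just one question about an equilibrium: are any unsignaled V2V drivers careful?

\begin{lemma}
\label{lem:compare}
Fix $y$ and $r$.
Let $x$ and $x'$ be any equilibria at rates $\beta$ and $\beta'$, with accident probabilities $P$ and $P'$.
Then $P'\le P$ in each of the following cases:
\begin{enumerate}
    \item[(i)] $\xvu<y$ and $\beta'\le\beta$;
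    \item[(ii)] $\xvu=y$ and $\beta'\ge\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $P'>P$.

(i) Since $\xvu<y$, rule \eqref{eq:ruleV} gives $P\ge\theta(\beta)$.
Hence $P'>\theta(\beta)\ge\theta(\beta')\ge\theta(0)$, so $\xn'=\xvu'=0$ by \eqref{eq:ruleN} and \eqref{eq:ruleV}.
But then $P'=p(0)\le P$, a contradiction.

(ii) Either $P<\theta(0)$ or $P'>\theta(0)$, so \eqref{eq:ruleN} gives $\xn=1-y$ or $\xn'=0$.
Either way, $\xn'\le\xn$.
Also $\xvu'\le y=\xvu$ and $Q'=\beta'qP'\ge\beta qP=Q$.
Therefore
\begin{equation*}
    P'=p\big(\xn'+(1-Q')\xvu'\big)\le p\big(\xn+(1-Q)\xvu\big)=P,
\end{equation*}
again a contradiction.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
Take an equilibrium $x$ at any rate $\beta$.
By Lemma~\ref{lem:compare}, $\Pne(0)\le\Pne(\beta)$ if $\xvu<y$, and $\Pne(1)\le\Pne(\beta)$ if $\xvu=y$.
Hence the better endpoint is a minimizer.

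For the second claim, let $p(d)=(1+d)/3$, $y=q=\frac12$, and $r=3$, so that $\theta(0)=\frac14$ and $\theta(1)=\frac25$.
At $\beta=0$, the profile $(0,(0,0))$ has $P=\frac13>\theta(0)$, so it is an equilibrium.
At $\beta=1$, the profile $(0,(\frac14,0))$ solves \eqref{eq:consistency} with $Q=d=\frac15$ and $P=\frac25=\theta(1)>\theta(0)$, so it too is an equilibrium.
Thus $\Pne(0)=\frac13<\frac25=\Pne(1)$.
\hfill\QED

\medskip
Replacing $0$ and $1$ by any rates $\beta_1\le\beta\le\beta_2$ in the first paragraph of this proof gives
\begin{equation}
    \Pne(\beta)\ge\min\{\Pne(\beta_1),\Pne(\beta_2)\}. \label{eq:quasi}
\end{equation}
Thus $\Pne$ is quasiconcave, which is the rise-then-fall shape found in~\cite{gould22}.

\subsection{Two Complements}

Neither result of this subsection is needed for the theorems above.
The first selects an optimal endpoint with one evaluation of $p$.
It is the counterpart, for the original model, of~\cite[Proposition~6]{liu}.

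\begin{proposition}
\label{prop:test}
In the model of Section~\ref{sec:setup}, $\beta=1$ minimizes $\Pne$ if
\begin{equation}
    p\big(1-\theta(0)qy\big)<\theta(0), \label{eq:test}
\end{equation}
and $\beta=0$ minimizes $\Pne$ otherwise.
\end{proposition}

\begin{proof}
By \eqref{eq:consistency}--\eqref{eq:ruleV}, every equilibrium satisfies
\begin{equation}
    P\le p(1-\beta qPy), \text{ with equality if } P<\theta(0). \label{eq:bound}
\end{equation}

Suppose that \eqref{eq:test} holds.
If $\Pne(1)\ge\theta(0)$, then \eqref{eq:bound} and \eqref{eq:test} give $\Pne(1)<\theta(0)$, which is absurd.
Hence $\Pne(1)\le\min\{\theta(0),p(1)\}$.
The equality case of \eqref{eq:bound} shows that $\Pne(0)\ge\min\{\theta(0),p(1)\}$, so Theorem~\ref{thm:main} makes $\beta=1$ optimal.

Suppose that \eqref{eq:test} fails.
An equilibrium with $P<\theta(0)$ would satisfy $P=p(1-\beta qPy)\ge p(1-\theta(0)qy)\ge\theta(0)$, so none exists.
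Hence $\Pne(\beta)\ge\max\{\theta(0),p(0)\}$ for all $\beta$.
At $\beta=0$, either $P\le\theta(0)$, or nobody is reckless and $P=p(0)$.
Thus $\beta=0$ is optimal.
\end{proof}

Liu, Brown, and Paarporn~\cite{liu} argue that one should average accident probabilities, rather than reckless masses, over the two signal states.
With $\xvs=0$, their model replaces the first equation in \eqref{eq:consistency} by
\begin{equation}
    P=(1-Q)\,p(\xn+\xvu)+Q\,p(\xn). \label{eq:revised}
\end{equation}
Our proof recovers their endpoint result~\cite[Lemma~8]{liu} as well.

\begin{proposition}
\label{prop:revised}
Let $p$ be continuous and weakly increasing with $p(0)<1$, and let $P$ be determined by \eqref{eq:revised}.
Then an equilibrium exists at every rate $\beta$, its accident probability is unique, and \eqref{eq:quasi} holds.
In particular, $\beta=0$ or $\beta=1$ minimizes $\Pne$.
\end{proposition}

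\begin{proof}
The rules \eqref{eq:ruleN} and \eqref{eq:ruleV} are unchanged, and $Q=1$ is excluded exactly as in Section~\ref{sec:equilibrium}.
Regard the right side of \eqref{eq:revised} as a function of $(\xn,\xvu,Q)$.
It is continuous, takes values in $[p(0),1]$, and equals $p(0)$ when $\xn=\xvu=0$.
It is weakly increasing in $\xn$ and $\xvu$, and it is weakly decreasing in $Q$ because $p(\xn)\le p(\xn+\xvu)$.
These are the only properties of $p(\xn+(1-Q)\xvu)$ used to define $P$, to prove Lemma~\ref{lem:compare}, and to prove existence of an equilibrium and uniqueness of $P$ in Section~\ref{sec:proof}.
Those arguments therefore apply, and \eqref{eq:quasi} follows from the lemma as before.
\end{proof}

In the excluded case $p(0)=1$, the accident probability is $1$ regardless of behavior, so there is nothing to optimize.

\section{Proof of Theorem~\ref{thm:eq}}
\label{sec:proof}

\subsubsection*{Existence}
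Treat $P$ as a free variable, and consider the polygonal path of triples $(P,\xn,\xvu)$ given by
\begin{multline*}
    (0,1-y,y)\to(\theta(0),1-y,y)\to(\theta(0),0,y)\\
    \to(\theta(\beta),0,y)\to(\theta(\beta),0,0)\to(1,0,0).
\end{multline*}
Along this path $P$ rises from $0$ to $1$, and each group switches from reckless to careful while $P$ rests at its threshold.
Every point of the path thus satisfies \eqref{eq:ruleN} and \eqref{eq:ruleV}.
The continuous function
\begin{equation*}
    P-p\big(\xn+(1-\beta qP)\xvu\big)
\end{equation*}
is nonpositive at the start of the path and nonnegative at its end, so it vanishes at some point.
That point satisfies \eqref{eq:consistency}, and with $\xvs=0$ it is an equilibrium.

\subsubsection*{Uniqueness}
Let $x$ and $x'$ be equilibria of the same game.
Since $\beta'=\beta$, one of the two cases of Lemma~\ref{lem:compare} applies, and $P'\le P$.
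By symmetry, $P'=P$.
Since $p$ is strictly increasing, the reckless masses $d$ and $d'$ agree as well.

\subsubsection*{Form}
Every point of the path has $\xn=0$ or $\xvu=y$, so the equilibrium found above has one of the listed forms.
If $\beta q>0$, then any equilibrium with $\xn>0$ has $P\le\theta(0)<\theta(\beta)$, and hence $\xvu=y$.
\hfill\QED

\section{Conclusion}

In the model of Gould and Brown, a single feature of an equilibrium identifies an extreme policy that is at least as safe.
If some unsignaled V2V drivers are careful, then displaying no warnings is at least as safe; if none are, then displaying every warning is.
This comparison proves both essential uniqueness and endpoint optimality without computing the equilibrium.
We have considered only accident probability, and it would be interesting to find an equally direct treatment of social cost, which need not move in the same direction~\cite{gould22}.

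\end{document}
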